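\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cp}{\mathrm{cp}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Bern}{\mathrm{Bern}}

\title{Statistical Limits for Testing Correlation of\\ Sparse Hypergraphs and Hypergraphs with Large Hyperedges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of testing whether two unlabelled $m$-uniform hypergraphs on $n$ nodes are correlated. Yuan and Shang found the sharp threshold for fixed $m$ in the Gaussian-Wigner model and the dense Erd\H{o}s-R\'enyi model. We allow the hypergraphs to be sparse and $m$ to grow at any rate up to $n/2$. In the Erd\H{o}s-R\'enyi model with parent density $p$ bounded away from one, we determine the sharp threshold for fixed $m$ whenever the parent has diverging average degree, and for $m\to\infty$ whenever $p\geq\binom nm^{-1+\delta}$. Large hyperedges lead to a new, explicit threshold. If $m=n^{\beta+o(1)}\to\infty$ with $\beta<1$ and $p=\binom nm^{-a}$ with $0<a<1$, then the critical average degree $d$ of the intersection hypergraph solves $\E\min\{\Poi(d),1/(1-\beta)\}=ad$. In the Gaussian-Wigner model we find the asymptotic total variation distance throughout the critical window, uniformly in $m$.
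\end{abstract}

\section{Introduction}

Graph matching asks for the hidden node correspondence between two networks. Before looking for such a correspondence, one should ask whether the networks are related at all. This testing problem has been studied for correlated random graphs in \cite{BCLSS,WXY,MWXY}. Wu, Xu and Yu \cite{WXY} located the sharp threshold for Gaussian weights and for dense Erd\H{o}s-R\'enyi graphs. Ding and Du \cite{DD} showed that for sparse graphs the threshold is governed by the densest subgraph of the intersection graph. Feng \cite{Feng} determined the threshold for strong detection at constant average degree.

Much less is known when interactions involve more than two nodes. Yuan and Shang \cite{YS} extended the sharp thresholds of \cite{WXY} to $m$-uniform hypergraphs. They assume that $m$ is fixed and, in the binary case, that the parent density is $n^{-o(1)}$. Thus a hypergraph with $n^{m-0.01}$ hyperedges on average already falls outside their impossibility result when used as a parent. To our knowledge no sharp threshold has been available for sparse hypergraphs or for growing $m$. This paper treats both.

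Let $\mathcal K$ be the family of $m$-subsets of $[n]$ and let $N=|\mathcal K|=\binom nm$. A weighted hypergraph is an array $A=(A_f)_{f\in\mathcal K}$. A binary hypergraph is identified with its set of hyperedges $F\subset\mathcal K$. The permutation group $P_n$ of $[n]$ acts on $\mathcal K$. Throughout,
\[
3\leq m=m_n\leq n/2 .
\]
Taking complements of hyperedges exchanges $m$ and $n-m$, so this covers $3\le m\le n-3$.

We observe two hypergraphs $A,B$. Under $H_0$ all $2N$ entries are i.i.d. Under $H_1$ a hidden $\pi\in P_n$ is drawn uniformly. Given $\pi$, the pairs $(A_f,B_{\pi f})$ are i.i.d.\ correlated pairs with the same marginals as under $H_0$. We consider the two scenarios of \cite{YS}.
\begin{itemize}
\item[(I)] \textbf{Gaussian-Wigner hypergraph.} Each pair is bivariate normal with standard marginals and correlation $\rho\in[0,1)$.
\item[(II)] \textbf{Erd\H{o}s-R\'enyi hypergraph.} A parent hypergraph contains each hyperedge independently with probability $p$. It is subsampled twice, independently, with retention probability $s$. The marginals are $\Bern(ps)$ and the correlation is $\rho=s(1-p)/(1-ps)\leq s$.
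\end{itemize}
Let $P,Q$ be the laws of $(A,B)$ under $H_0,H_1$, and let $Q_\pi$ be the law under $H_1$ given $\pi$. We call the hypotheses \emph{distinguishable} if the total variation distance $TV(P,Q)$ tends to one, and \emph{indistinguishable} if it tends to zero.

Our main result is Theorem \ref{thm:ER}, on scenario (II). For fixed $m$ it gives the hypergraph counterpart of the densest subgraph threshold of \cite{DD}. For $m\to\infty$ the mechanism is different. The threshold is then determined by \emph{twins}, that is, nodes lying in exactly the same hyperedges. In scenario (I), Theorem \ref{thm:G} gives the limiting optimal testing error for every $m$. Our tests are not computationally efficient.

We write $I[E]$ for the indicator of $E$, $\Phi$ for the standard normal distribution function, and ``whp'' for ``with probability tending to one''. The letters $c,C$ denote positive constants that may change from line to line, and $n$ is assumed large in asymptotic arguments. Expectations of functions of $(A,B)$ are taken under $P$. Let $\ell$ be the likelihood ratio of one correlated pair, and put
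\[
L_\pi=\frac{dQ_\pi}{dP}=\prod_{f\in\mathcal K}\ell(A_f,B_{\pi f}),\qquad L=\frac{dQ}{dP}=\frac1{n!}\sum_{\pi\in P_n}L_\pi .
\]

Section 2 treats the Gaussian-Wigner model and Section 3 the Erd\H{o}s-R\'enyi model. Lemmas on permutations and on hypergraphs of bounded average degree are proved in Section 4.

\section{Gaussian-Wigner Hypergraph}

For fixed $m$, it is shown in \cite{YS} that the hypotheses are distinguishable when $N\rho^2\geq 2n\log n$ and indistinguishable when $N\rho^2<(1-\epsilon)2n\log n$. The next theorem describes the whole transition.

\begin{Theorem}[Gaussian-Wigner hypergraph]\label{thm:G}
Uniformly over $3\leq m\leq n/2$ and $\rho\in[0,1)$,
\[
TV(P,Q)=\Phi\left(\frac{N\rho^2-2\log n!}{\sqrt{8n\log n}}\right)+o(1).
\]
\end{Theorem}

On the scale of $N\rho^2$, the transition has width of order $\sqrt{n\log n}$ and is centred at $2n\log n-2n+O(\log n)$. It therefore ends well before the value $2n\log n$. The formula has the same shape as the normal approximation in channel coding \cite{PPV}, with the $n!$ permutations acting as dependent codewords.

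Replacing $B$ by a normalized sum of $B$ and independent Gaussian noise lowers $\rho$ and preserves $P$. So $TV(P,Q)$ is nondecreasing in $\rho$. As $\Phi$ is a continuous distribution function, it suffices to show $TV(P,Q)\to\Phi(x)$ for an arbitrary sequence $m_n$, a fixed $x\in\mathbb R$, and
\begin{equation}\label{eq:window}
\tau^2:=N\rho^2=2\log n!+x\sqrt{8n\log n}.
\end{equation}
Since $N\geq\binom n3$, we then have $N\rho^4\to0$.

For $\sigma\in P_n$, let $n_k$ be the number of its $k$-cycles, and let $N_1$ be the number of $f\in\mathcal K$ with $\sigma f=f$.

\begin{Lemma}\label{lem:det}
Assume (\ref{eq:window}). Uniformly over $\sigma\in P_n$ and bounded real $\theta_1,\theta_2$,
\[
\log\E\big[L_{\id}^{\theta_1}L_\sigma^{\theta_2}\big]=\frac{\tau^2}{2}\big(\theta_1^2-\theta_1+\theta_2^2-\theta_2\big)+\theta_1\theta_2\rho^2N_1+o(1).
\]
\end{Lemma}

\begin{proof}
Here $\ell(y,z)=(1-\rho^2)^{-1/2}\exp\{(2\rho yz-\rho^2y^2-\rho^2z^2)/(2(1-\rho^2))\}$. Let $\Pi$ be the permutation matrix of $\sigma$ acting on $\mathcal K$. Put $R=\theta_1\mathrm{Id}+\theta_2\Pi$ and $\theta=\theta_1+\theta_2$. Gaussian integration gives
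\[
\E\big[L_{\id}^{\theta_1}L_\sigma^{\theta_2}\big]=(1-\rho^2)^{-N\theta/2}\det\left[\Big(1+\frac{\theta\rho^2}{1-\rho^2}\Big)^2\mathrm{Id}-\frac{\rho^2}{(1-\rho^2)^2}RR^T\right]^{-1/2}.
\]
Because $\|R\|=O(1)$, the logarithm equals $\frac12\rho^2(\operatorname{tr}RR^T-N\theta)+O(N\rho^4)$. Finally, $\operatorname{tr}RR^T=(\theta_1^2+\theta_2^2)N+2\theta_1\theta_2N_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:G}]
\textbf{(Positive result).} Put $X_\pi=(\log L_\pi-\tau^2/2)/\tau$. Apply Lemma \ref{lem:det} with $\theta_1=1+t/\tau$ and $\theta_2=0$. It shows that the moment generating function of $X_{\id}$ under $Q_{\id}$ tends to $e^{t^2/2}$. By (\ref{eq:window}) and symmetry, for every $\pi$,
\begin{equation}\label{eq:clt}
Q_\pi(L_\pi\geq n\cdot n!)\to\Phi(x),\qquad Q_\pi(L_\pi\leq n!/n)\to1-\Phi(x).
\end{equation}
Reject $H_0$ when $\max_\pi L_\pi\geq n\cdot n!$. Markov's inequality and a union bound show that the type I error is at most $1/n$. The power is at least $\Phi(x)-o(1)$. Hence $TV(P,Q)\geq\Phi(x)-o(1)$.
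\end{proof}

For the converse we use a conditional second moment, truncating on the set of fixed nodes as in \cite{WXY,YS}. Call a family of events $(G_\pi)$ \emph{aligned} if each $G_\pi$ imposes the same condition on the array $(A_f,B_{\pi f})_{f\in\mathcal K}$. For such a family let $\tilde L=\frac1{n!}\sum_\pi L_\pi I[G_\pi]\leq L$. Then
\begin{equation}\label{eq:trunc}
\begin{gathered}
TV(P,Q)=\E(1-L)_+\leq\E(1-\tilde L)_+,\\
\E\tilde L=Q_{\id}(G_{\id}),\qquad \E\tilde L^2=\frac1{n!}\sum_\sigma\E\big[L_{\id}L_\sigma I[G_{\id}\cap G_\sigma]\big].
\end{gathered}
\end{equation}
Given a constant $\eta\in(0,1/2)$, split $P_n$ into
\[
S_0=\{\sigma:n_1+n_2\leq\log n\},\qquad S_2=\{\sigma:n_1>(1-\eta)n\},\qquad S_1=P_n\setminus(S_0\cup S_2).
\]
The following proposition will also be used in Section 3.

\begin{Proposition}\label{prop:far}
In either model, suppose that $N\rho^2\leq n^{1+o(1)}$ and that, for some $0<b=o(\log n)$,
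\begin{equation}\label{eq:mgf}
N\log\E\,\ell(A_f,B_f)^{1+\theta}\leq(1+o(1))\,\theta e^{b\theta}n\log n\qquad\text{uniformly in }\theta\in[0,1].
\end{equation}
\begin{itemize}
\item[(i)] Uniformly over $\sigma\in S_0$, $\rho^2N_1=o(1)$ and $\E[L_{\id}L_\sigma]\le1+o(1)$.
\item[(ii)] There are aligned events $E_\pi$ with $Q_{\id}(E_{\id})\to1$ and $\frac1{n!}\sum_{\sigma\in S_1}\E[L_{\id}L_\sigma I[E_{\id}]]\to0$.
\end{itemize}
\end{Proposition}

\begin{proof}
Under $P$, the product $L_{\id}L_\sigma$ splits into independent factors, one for each orbit $O$ of $\sigma$ on $\mathcal K$. The mean of a factor is the trace of the $2|O|$-th power of the operator with kernel $\ell$, and does not depend on $m$. By \cite[Proposition 1]{WXY} it equals $(1-\rho^{2|O|})^{-1}$ in model (I) and $1+\rho^{2|O|}$ in model (II). Both are at most $\exp(2\rho^{2|O|})$. So the orbits of length at least two together contribute at most $\exp(2N\rho^4)=1+o(1)$.

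Put $\zeta=\eta/5$. For $\sigma\notin S_2$, Lemma \ref{lem:fixed}(i) gives
\begin{equation}\label{eq:extra}
\rho^2\Big(N_1-\binom{n_1}m\Big)\leq(n_2+1)n^{-1+o(1)}.
\end{equation}
Also $\binom um\leq(u/n)^3N$ for every $u\le n$. Hence, if $n_1<n^{1-\zeta}$,
\begin{equation}\label{eq:few}
\rho^2N_1\leq(n_1+n_2+1)n^{-\zeta}.
\end{equation}
This proves (i).

For $U\subset[n]$ let $L_{\pi,U}=\prod_{f\subset U}\ell(A_f,B_{\pi f})$, and define
\[
E_\pi=\big\{L_{\pi,U}\leq n^{(1-2\zeta)|U|}\text{ for all }U\text{ with }n^{1-\zeta}\leq|U|\leq(1-\eta)n\big\}.
\]
Take such a set $U$, of size $u$, and let $\theta=\min\{1,\log(n/u)/b\}$. Then $e^{b\theta}\leq n/u$. By Markov's inequality and (\ref{eq:mgf}),
\[
Q_{\id}\big(L_{\id,U}>n^{(1-2\zeta)u}\big)\leq\exp\Big\{\theta u\log n\Big[(1+o(1))\frac un-1+2\zeta\Big]\Big\}\leq e^{-2\zeta\theta u\log n}.
\]
We have $2\zeta\theta\log n\geq2+\log(n/u)$. If $\theta=1$, this follows from $n/u\leq n^\zeta$. Otherwise it follows from $\log n/b\to\infty$ and $\log(n/u)\geq\eta$. There are at most $(en/u)^u$ sets of size $u$, so $Q_{\id}(E_{\id}^c)\leq\sum_{u\geq n^{1-\zeta}}e^{-u}\to0$.

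A uniform permutation satisfies $\PP(n_1=i,n_2=j)\leq\E\binom{n_1}i\binom{n_2}j\leq1/(i!j!)$. Likewise $\PP(n_1=u)\leq1/u!$. By (\ref{eq:few}), the permutations in $S_1$ with $n_1<n^{1-\zeta}$ contribute at most
\[
\sum_{i+j>\log n}\frac{e^{i+j+1}}{i!j!}=o(1)
\]
to the sum in (ii). For any other $\sigma\in S_1$, let $U$ be its set of fixed nodes and $u=|U|$. The hyperedges inside $U$ contribute at most
\[
\E\big[L_{\id,U}^2I[L_{\id,U}\leq n^{(1-2\zeta)u}]\big]\leq n^{(1-2\zeta)u}.
\]
By (\ref{eq:extra}) the remaining orbits contribute at most $\exp(n^{o(1)})$. Since $u!\geq(n^{1-\zeta}/e)^u$, these permutations contribute at most $\exp(n^{o(1)})\sum_{u\geq n^{1-\zeta}}(en^{-\zeta})^u=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:G}]
\textbf{(Negative result).} We have $\E\ell^{1+\theta}=(1-\rho^2)^{-\theta/2}(1-\theta^2\rho^2)^{-1/2}$, so (\ref{eq:mgf}) holds with $b=1$. Take $\eta=1/50$ and $G_\pi=E_\pi\cap\{L_\pi\leq n!/n\}$. By (\ref{eq:clt}), $\E\tilde L\to1-\Phi(x)$. We bound $\E\tilde L^2$ using (\ref{eq:trunc}). The contribution of $S_1$ is $o(1)$ by Proposition \ref{prop:far}(ii).

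Take any sequence $\sigma\in S_0$ and apply Lemma \ref{lem:det} with $\theta_i=1+t_i/\tau$. As $\rho^2N_1\to0$,
\[
\E\big[L_{\id}L_\sigma e^{t_1X_{\id}+t_2X_\sigma}\big]\to e^{(t_1^2+t_2^2)/2}.
\]
Thus the measure $L_{\id}L_\sigma\,dP$ has mass $1+o(1)$, and under it $(X_{\id},X_\sigma)$ converges to two independent standard normals. On $G_{\id}\cap G_\sigma$ both coordinates are at most $-x+o(1)$. So $S_0$ contributes at most $(1-\Phi(x))^2+o(1)$.

Let $\sigma\in S_2$ move $j$ nodes. By Lemma \ref{lem:det} with $\theta_1=\theta_2=1/2$ and Lemma \ref{lem:fixed}(ii),
\[
\frac1{n!}\E\big[L_{\id}L_\sigma I[G_{\id}\cap G_\sigma]\big]\leq\frac1n\E\sqrt{L_{\id}L_\sigma}\leq\frac2n\,e^{-\rho^2(N-N_1)/4}\leq\frac2n\,n^{-1.2j}.
\]
At most $n^j$ permutations move $j$ nodes, so $S_2$ contributes $O(1/n)$.

It follows that $\tilde L\to1-\Phi(x)$ in $L^2(P)$. Now (\ref{eq:trunc}) gives $TV(P,Q)\leq\Phi(x)+o(1)$.
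\end{proof}

\section{Erd\H{o}s-R\'enyi Hypergraph}

Under $H_1$, the \emph{intersection hypergraph} $H=\{f:A_f=B_{\pi f}=1\}$ contains each hyperedge independently with probability $ps^2$. Its expected size and expected degree are
\[
M=Nps^2,\qquad d=\frac{mM}n=\binom{n-1}{m-1}ps^2 .
\]
Put
\[
\gamma=\log\frac1p-1+p,\qquad r=\frac{m\log n}{\log N}\geq1 .
\]
Let $v(F)$ be the number of nodes covered by a hypergraph $F$. For fixed $m$, $d$ and $\alpha\in(0,m-1]$, define
\begin{equation}\label{eq:y}
y_m(d,\alpha)=\lim_{n\to\infty}\frac1n\max_{F\subset H}\big(\alpha|F|-v(F)\big),\qquad d_m(\alpha)=\inf\{d:y_m(d,\alpha)>0\}.
\end{equation}
By Lemma \ref{lem:sparse}, the limit exists in probability and $1/(m-1)\leq d_m(\alpha)<m/\alpha$.

\begin{Theorem}[Erd\H{o}s-R\'enyi hypergraph]\label{thm:ER}
Let $3\leq m\leq n/2$ and let $p$ be bounded away from one. Define $d_*$ as follows.
\begin{itemize}
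\item[(a)] If $m\to\infty$ and $p\geq N^{-1+\delta}$ for a constant $\delta>0$, let $d_*$ be the unique positive root of
\begin{equation}\label{eq:root}
\E\min\{\Poi(d_*),r\}=\frac{\gamma}{\log N}\,d_* .
\end{equation}
\item[(b)] If $m$ is fixed, $p=n^{-\alpha+o(1)}$ with $\alpha\in(0,m-1]$, and $Np/n\to\infty$, let $d_*=d_m(\alpha)$.
\item[(c)] If $m$ is fixed and $p=n^{-o(1)}$, let $d_*=m\log n/\gamma$.
\end{itemize}
In each case, for every constant $\epsilon\in(0,1)$, the hypotheses are distinguishable if $d\geq(1+\epsilon)d_*$ and indistinguishable if $d\leq(1-\epsilon)d_*$.
\end{Theorem}

Case (c) is due to Yuan and Shang \cite{YS}, and our proof covers it at no extra cost. Cases (a) and (b) are new. They show that, within the range of the theorem, the formula $m\log n/\gamma$ is correct to first order if and only if
\[
\min\left\{\frac{\log(1/p)}{\log N},\ \frac{\log(n/m)}{\log n}\right\}\to0;
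\]
see Lemmas \ref{lem:root} and \ref{lem:sparse}. When this minimum stays bounded away from zero, the true threshold is smaller by a constant factor.

For example, let $m=n^{\beta+o(1)}\to\infty$ with $0\le\beta<1$, and let $p=N^{-a}$ with $0<a<1$. Then $r\to1/(1-\beta)$. The limiting threshold solves $1-e^{-d}=ad$ when $\beta=0$, and $2-(2+d)e^{-d}=ad$ when $\beta=1/2$. In case (b), $d_m(m-1)=1/(m-1)$, and $d_m(1)/m$ is the cuckoo hashing threshold given in \cite[Corollary 4]{BLS}.

The intuition for (\ref{eq:root}) is as follows. A node of degree $j$ in $H$ has roughly $n(m/n)^j$ twins. Locating it up to twins therefore costs about $\min\{j\log(n/m),\log n\}$ nats, while each common hyperedge supplies $\gamma$ nats of evidence. Equation (\ref{eq:root}) balances the two totals.

The theorem does not cover fixed $m$ with $Np=O(n)$, or growing $m$ with $p\le N^{-1+o(1)}$. Remark \ref{rem:coarse} shows that in the latter range a sharp threshold need not exist.

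We first reduce the problem to counting copies. Let $\cp(F)=|\{\pi F:\pi\in P_n\}|$ be the number of copies of $F$ in $\mathcal K$.

\begin{Proposition}\label{prop:copies}
For all $n,m$, all $p,s\in(0,1)$, and every family $\mathcal F$ of nonempty hypergraphs,
\begin{align}
TV(P,Q)&\geq\PP\big(\cp(F)p^{|F|}\leq e^{-2M}\text{ for some }F\subset H\big)-e^{-M},\label{eq:pos}\\
TV(P,Q)^2&\leq2\,\PP\big(F\notin\mathcal F\text{ for some nonempty }F\subset H\big)+\sum_{F\in\mathcal F}\frac{s^{2|F|}}{\cp(F)}.\label{eq:neg}
\end{align}
\end{Proposition}

The idea of isolating the orbits contained in the intersection graph comes from \cite{WXY,DD}. Feng \cite{Feng} turned it into a sum over unlabelled forests, up to a constant factor, for graphs of constant average degree. We truncate a latent subhypergraph of $H$ instead of $H$ itself. This removes all error factors and makes the bound valid for every $m$, $p$ and $s$.

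\begin{proof}
Reject $H_0$ if some $F\subset A$ with $\cp(F)p^{|F|}\leq e^{-2M}$ has a copy in $B$. The power is at least the probability in (\ref{eq:pos}). Under $P$, a given such $F$ causes rejection with probability at most $\cp(F)(ps)^{2|F|}\leq e^{-2M}(ps^2)^{|F|}$. The sum over $F$ is at most $e^{-2M}(1+ps^2)^N\leq e^{-M}$. This proves (\ref{eq:pos}).

Put $u=ps$ and $c_0=1-2ps+ps^2$, so that $(1-u)^2<c_0<1-u$. Let
\[
q=1-\frac{(1-u)^2}{c_0},\qquad w=1-\frac{c_0}{1-u}.
\]
Take independent $Z_f\sim\Bern(q)$ and $X_f,X_f'\sim\Bern(w)$. Then $(Z_f\vee X_f,Z_f\vee X'_f)$ has the law of a correlated pair, since each coordinate vanishes with probability $1-u$ and both vanish with probability $c_0$. In this representation the hypergraph $Z=(Z_f)$ is contained in $H$.

Let $\nu=\Bern(q)$. Let $g_z$ be the density, with respect to $\Bern(u)$, of the law of $Z_f\vee X_f$ given $Z_f=z$. Then $\ell(x,y)=\sum_z\nu(z)g_z(x)g_z(y)$. Let $\mathcal G$ consist of the hypergraphs all of whose nonempty subhypergraphs belong to $\mathcal F$. Define
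\[
\tilde L=\frac1{n!}\sum_\pi\sum_{z\in\mathcal G}\prod_{f\in\mathcal K}\nu(z_f)g_{z_f}(A_f)g_{z_f}(B_{\pi f})\leq L.
\]
Then $\E\tilde L=\PP(Z\in\mathcal G)\geq\PP(H\in\mathcal G)$.

The $2\times2$ matrix $\Gamma(z,z')=\nu(z')\E[g_z(A_f)g_{z'}(A_f)]$ is stochastic, has stationary law $\nu$, and satisfies $\Gamma(1,1)=q/u$. Its second eigenvalue is therefore $(q/u-q)/(1-q)=\rho$. In particular $\Gamma(1,1)=\rho+(1-\rho)q\geq\rho$. Squaring $\tilde L$ and integrating over $A$ and $B$ gives
\[
\E\tilde L^2=\frac1{n!}\sum_\sigma\sum_{z,z'\in\mathcal G}\prod_{f\in\mathcal K}\Gamma(z_f,z'_f)\Gamma(z'_f,z_{\sigma f}).
\]

Fix $\sigma$ and an orbit $O$ of $\sigma$ on $\mathcal K$. The factors with $f\in O$ define a nonnegative measure on the configurations $(z_f,z_f')_{f\in O}$. Its total mass is $\operatorname{tr}\Gamma^{2|O|}=1+\rho^{2|O|}$. The all-ones configuration has mass $\Gamma(1,1)^{2|O|}\geq\rho^{2|O|}$. So this measure is a probability measure plus an atom of mass $\rho^{2|O|}$ at the all-ones configuration.

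Expand the product of these sums over all orbits. There is one term for each $F\subset\mathcal K$ with $\sigma F=F$. That term has total mass $\rho^{2|F|}$ and is supported on $\{z\supset F\}$. Since $\mathcal G$ is closed under taking subsets, the term gives no mass to $\{z\in\mathcal G\}$ unless $F\in\mathcal G$. A uniform $\sigma$ fixes $F$ with probability $1/\cp(F)$. Hence
\begin{equation}\label{eq:second}
\E\tilde L^2\leq\sum_{F\in\mathcal G}\frac{\rho^{2|F|}}{\cp(F)}\leq1+\sum_{F\in\mathcal F}\frac{s^{2|F|}}{\cp(F)}.
\end{equation}
Finally, $\tilde L\le L$ gives $TV(P,Q)^2\leq\E(1-\tilde L)^2=1-2\E\tilde L+\E\tilde L^2$. This proves (\ref{eq:neg}).
\end{proof}

The next three lemmas concern case (a). There $\log N/\log n\to\infty$. We write
\[
a_n=\frac{\gamma}{\log N}\leq1-\delta,\qquad t=\frac mn,\qquad \lambda=\frac{\log N}m=\frac{\log n}r,
\]
and note that $\log(1/t)\leq\lambda\leq\log(1/t)+1$. For $x>0$ let
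\[
\varphi_r(x)=\frac{\E\min\{\Poi(x),r\}}x=\E\min\Big\{1,\frac r{1+\Poi(x)}\Big\}.
\]
This function is jointly continuous in $(r,x)$ and decreases strictly in $x$ from $1$ to $0$. So (\ref{eq:root}), which reads $\varphi_r(d_*)=a_n$, has a unique positive root.

\begin{Lemma}\label{lem:root}
In case (a), $\delta\leq d_*\leq r/a_n=m\log n/\gamma$. Moreover, the following are equivalent: $d_*\to\infty$; $r/a_n\to\infty$; $d_*=(1+o(1))r/a_n$.
\end{Lemma}

\begin{proof}
We have $e^{-x}\leq\varphi_r(x)\leq(1-e^{-x})r/x$. This gives $\delta\le d_*\leq(1-e^{-d_*})r/a_n$. So the third condition implies the first, and the first implies the second. Suppose $d_*$ is bounded along a subsequence. Then $a_n\geq e^{-d_*}$ is bounded below. Also $r$ is bounded, since otherwise $\varphi_r(d_*)$ would approach $1$. Thus the second condition implies the first.

Finally, $\E|\Poi(x)/x-1|\leq x^{-1/2}$. If $d_*\to\infty$, it follows that $a_nd_*=(1+o(1))\min\{d_*,r\}$. Since $a_n\leq1-\delta$, the minimum equals $r$.
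\end{proof}

For a list $F=(f_1,\dots,f_k)$ of hyperedges, the \emph{type} of a node $i$ is $\{j:i\in f_j\}\subset[k]$. Let $n_T$ be the number of nodes of type $T$, and put
\[
h(F)=\log\frac{n!}{\prod_{T\subset[k]}n_T!},\qquad W(F)=\sum_{i=1}^n\min\{\deg_F(i),r\}.
\]
Neither quantity depends on the order of the list, and $e^{h(F)}$ is the number of images of the ordered list under $P_n$. If $F_0\subset F$ are hypergraphs of sizes $k_0\le k$, then every image of the list $F_0$ lies in a copy of $F$. Consequently
\begin{equation}\label{eq:cph}
\frac{e^{h(F_0)}}{k(k-1)\cdots(k-k_0+1)}\leq\cp(F)\leq e^{h(F)}.
\end{equation}
Let $F^{(k)}$ be a list of $k$ independent uniform hyperedges. For any property $\mathcal B$ that does not depend on the order, the first moment bound gives
\begin{equation}\label{eq:union}
\PP(\text{some }F\subset H\text{ of size }k\text{ has }\mathcal B)\leq\frac{M^k}{k!}\,\PP(F^{(k)}\text{ has }\mathcal B).
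\end{equation}

\begin{Lemma}\label{lem:bounded}
Suppose $m\to\infty$ and $r=O(1)$. Fix $K>0$ and $\eta\in(0,1)$.
\begin{itemize}
\item[(i)] For $1\le k\leq Kn/m$, $\ \PP\big(|W(F^{(k)})-km\varphi_r(kt)|\geq\eta km\big)\leq2e^{-\eta^2km/8}$.
\item[(ii)] Every $F$ satisfies $h(F)\leq\lambda W(F)+m|F|$.
\item[(iii)] If $M=O(n)$, then whp every $F\subset H$ of size $1\le k\leq Kn/m$ satisfies
\[
h(F)\geq(\varphi_r(kt)-2\eta)\,k\log N.
\]
\end{itemize}
\end{Lemma}

\begin{proof}
Here $\lambda=\Theta(\log n)$ and $t\to0$.

(i) Each degree is $\Bin(k,t)$, so
\[
\E W(F^{(k)})=km\,\E\min\Big\{1,\frac r{1+\Bin(k-1,t)}\Big\}.
\]
The laws $\Bin(k-1,t)$ and $\Poi(kt)$ are within $kt^2+t=o(1)$ in total variation. Hence the mean is $km(\varphi_r(kt)+o(1))$.

Reveal the $km$ nodes one at a time, sampling without replacement inside each hyperedge. Two outcomes of one step can be coupled, by transposing them in the current hyperedge, so that the final lists differ by at most one replacement of a node. Such a replacement changes $W$ by at most $1$. Azuma's inequality gives (i).

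(ii) Let $V$ be the set of nodes of degree greater than $r$. The image of the list under $\pi$ is determined by $\pi|_V$ and the sets $\pi(f_j\setminus V)$. Since $\binom ni t^i\leq(1+t)^n\leq e^m$ for all $i$,
\[
h(F)\leq|V|\log n+\sum_j\big(|f_j\setminus V|\log(1/t)+m\big)\leq\lambda W(F)+m|F|.
\]

(iii) We first bound the number of twins. Fix an integer $J\geq\sup_n r$. The probability that $j$ independent uniform hyperedges share at least $x$ nodes is at most $\binom nxt^{jx}\leq(ent^j/x)^x$. For $x=\lceil\max\{1,nt^j\}\log^2n\rceil$ this is at most $e^{-\log^2n}$. By (\ref{eq:union}), whp any $j\leq J$ distinct hyperedges of $H$ share at most $\max\{1,nt^j\}\log^2n$ nodes. On this event, for every $F\subset H$ and every nonempty type $T$ that occurs, taking $j=\min\{|T|,J\}$ gives
\[
\log(n/n_T)\geq\lambda\min\{|T|,r\}-J-2\log\log n.
\]
Using $n!/(n-v)!\geq(n/e)^v$ with $v=v(F)\le km$, and $n_T!\leq n_T^{n_T}$, we obtain
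\[
h(F)\geq\sum_{T\neq\emptyset}n_T\log\frac n{en_T}\geq\lambda W(F)-O(km\log\log n)=\lambda W(F)-o(k\log N).
\]

It remains to show that whp $W(F)\geq(\varphi_r(kt)-\eta)km$ for all $F\subset H$ of size $k\le Kn/m$. Put $y=kt$. Then $M^k/k!\leq(Cm/y)^k$. Fix $y_0>0$ with $(2y_0)^{\eta/2}\leq1/4$. For $y\geq y_0$, part (i) and (\ref{eq:union}) bound the failure probability at size $k$ by $2(Cm\,e^{-\eta^2m/8}/y_0)^k$.

For $y<y_0$ we use $W(F)\geq v(F)$ and $\varphi_r\leq1$. Each revealed node of $F^{(k)}$ repeats an earlier node with conditional probability at most $km/(n-m)\leq2y$. So $\PP(v(F^{(k)})\leq(1-\eta)km)\leq2^{km}(2y)^{\eta km}$. Once $\eta m\geq2$, the failure probability at size $k$ is at most
\[
\big[(Cm/y)\,2^m(2y)^{\eta m}\big]^k\leq(2Cm\,2^{-m})^k .
\]
Since $m\to\infty$, both bounds sum over $k\geq1$ to $o(1)$.
\end{proof}

\begin{Lemma}\label{lem:large}
Suppose $r\to\infty$ and $M=O(n)$. Fix $\eta\in(0,1/4)$. Whp, every $F\subset H$ of size $1\le k\leq(1-2\eta)n\log n/\log N$ satisfies $h(F)\geq(1-o(1))k\log N$, uniformly in $F$.
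\end{Lemma}

\begin{proof}
Now $\log(1/t)=o(\log n)$, $\log N\geq m\log2=n^{1-o(1)}$, and $k\leq n^{o(1)}$. Let $\kappa=-t\log t-(1-t)\log(1-t)$. As $m$ is the mode of $\Bin(n,t)$,
\[
\frac1{n+1}\leq\PP(\Bin(n,t)=m)=Ne^{-n\kappa}\leq1 .
\]
Hence $n\kappa=(1+o(1))\log N$ and $k\kappa\leq(1-2\eta+o(1))\log n$.

Let $\mu$ be the law of a subset of $[k]$ that contains each element independently with probability $t$. Give the $n$ nodes i.i.d.\ types with law $\mu$. The event that each $j\in[k]$ is used by exactly $m$ nodes has probability at least $(n+1)^{-k}$, and conditioning on it yields $F^{(k)}$. Also $((n+1)M)^k\le\exp(n^{o(1)})$. By (\ref{eq:union}) it is thus enough to prove the bound on $h$ for i.i.d.\ types, with failure probability at most $\exp(-n^{1/3})$.

Call $T$ \emph{common} if $\mu(T)\geq n^{-1+\eta}$. There are at most $n^{1-\eta}$ common types. Let $n_*$ be the number of nodes whose type is not common, and put
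\[
h'=\log\frac{n!}{n_*!\prod_{T\text{ common}}n_T!}\leq h,\qquad \Xi=\sum_{T\text{ common}}n_T\log\frac1{\mu(T)}.
\]
Both are functions of the vector $(n_T)_{T\text{ common}}$. This vector takes at most $(n+1)^{n^{1-\eta}}$ values. By the multinomial formula each value has probability at most $e^{h'-\Xi}$. Therefore
\begin{equation}\label{eq:types}
\PP\big(h'\leq\Xi-n^{1-\eta/2}\big)\leq(n+1)^{n^{1-\eta}}\exp(-n^{1-\eta/2}).
\end{equation}

For $T\sim\mu$ we can write $\log(1/\mu(T))=\xi_1+\dots+\xi_k$, where the $\xi_j$ are i.i.d.\ in $[0,\log(1/t)]$ with mean $\kappa$. The variance of this sum is at most $k\kappa\log(1/t)=o(\log^2n)$. By symmetry and Chebyshev's inequality,
\[
\E\Big[\log\frac1{\mu(T)}\,I[T\text{ not common}]\Big]\leq k\kappa\,\PP\Big(\sum_{j=2}^k\xi_j>(1-\eta)\log n-\log\frac1t\Big)=o(k\kappa).
\]
So $\E\Xi=(1-o(1))k\log N$. Moreover, $\Xi$ is a sum of $n$ independent variables in $[0,\log n]$. Hoeffding's inequality gives
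\[
\PP(\Xi\leq\E\Xi-n^{3/4})\leq\exp(-2\sqrt n/\log^2n).
\]
Together with (\ref{eq:types}) and $n^{3/4}+n^{1-\eta/2}=o(\log N)$, this proves the lemma.
\end{proof}

We make two reductions before proving the theorem. Further subsampling shows that $TV(P,Q)$ is nondecreasing in $s$, so we may take $d=(1\pm\epsilon)d_*$. Then $s^2=M/(Np)\to0$ in all three cases. By passing to subsequences we may also assume that $r$, $d_*$ and $\log(1/p)/\log n$ converge in $[0,\infty]$.

In all cases $M\to\infty$. Indeed, if $d_*$ is bounded then so is $r$, and $M=\Theta(n/m)\to\infty$. Otherwise $M=\Theta(n\log n/\gamma)$, and $\gamma\leq\log N\leq n$. Since $p$ is bounded away from one, there is a constant $C_0\geq1$ with $\log(1/p)\leq C_0\gamma$, and $\gamma$ is bounded away from zero.

\begin{proof}[Proof of Theorem \ref{thm:ER}]
\textbf{(Positive result).} Let $d=(1+\epsilon)d_*$.

\emph{Case (c), and case (a) with $d_*\to\infty$.} Here $M\gamma=(1+\epsilon+o(1))n\log n$, by Lemma \ref{lem:root} in case (a). We use the overlap test of \cite{WXY,YS}. Reject $H_0$ if $\max_\pi\sum_fA_fB_{\pi f}\geq(1-\eta)M$, where $\eta>0$ is a small constant. The power tends to one because $M\to\infty$. Under $P$ each overlap is a $\Bin(N,p^2s^2)$ variable $X$, and $\E p^{-X}\leq e^{M(1-p)}$. The type I error is thus at most
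\[
n!\,p^{(1-\eta)M}e^{M(1-p)}\leq n!\,e^{-(1-C_0\eta)M\gamma}=o(1).
\]

\emph{Case (a) with $d_*$ bounded.} Then $r$ is bounded. Let $k=\lceil(1+\epsilon/2)d_*n/m\rceil$, so that $|H|\geq k$ whp. On this event a uniformly chosen $k$-subset $F$ of $H$ is a uniform $k$-subset of $\mathcal K$. It can be coupled to agree with $F^{(k)}$ except with probability $k^2/N=o(1)$. By continuity and strict monotonicity, $\varphi_r(kt)\leq a_n-2c$ for some $c>0$. Lemma \ref{lem:bounded}(i),(ii) and (\ref{eq:cph}) give, whp,
\[
\log\big(\cp(F)p^k\big)\leq(a_n-c)k\log N+km-k\log\frac1p\leq-ck\log N+km\leq-2M.
\]
The last step uses $m=o(\log N)$ and $M=O(k)$. Now apply (\ref{eq:pos}).

\emph{Case (b).} Since $y_m(d,\alpha)>0$, whp some $F\subset H$ has $\alpha|F|-v(F)\geq cn$ and $|F|=O(n)$. Then
\[
\cp(F)p^{|F|}\leq n^{v(F)}p^{|F|}\le n^{-cn+o(n)}\leq e^{-2M},
\]
and (\ref{eq:pos}) applies again.
\end{proof}

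\begin{proof}[Proof of Theorem \ref{thm:ER}]
\textbf{(Negative result).} Let $d=(1-\epsilon)d_*$. In cases (a) and (c) we have $d_*\leq m\log n/\gamma$, so
\begin{equation}\label{eq:Mgamma}
M\gamma\leq(1-\epsilon)n\log n.
\end{equation}

\emph{Cases (a) and (c) with $\log(1/p)=o(\log n)$.} We have $N\rho^2\leq M/p\leq n^{1+o(1)}$. For a correlated pair, $\ell$ equals $1/p$ with probability $ps^2$, equals $1-\rho$ with probability $2ps(1-s)$, and otherwise equals $1+\rho ps/(1-ps)$. Put $z=\log(1/p)$ and let $\theta\in[0,1]$. Use $e^{\theta z}-1\leq\theta ze^{\theta z}$ for the first value and $x^\theta-1\leq\theta(x-1)$ for the other two. This gives
\[
\E\ell^{1+\theta}-1\leq\theta ps^2\big(\gamma+z(e^{\theta z}-1)+O(s)\big)\leq(1+o(1))\,\theta ps^2\gamma\,e^{C_0z\theta},
\]
where we used $1+C_0(e^{\theta z}-1)\leq e^{C_0\theta z}$. By (\ref{eq:Mgamma}), condition (\ref{eq:mgf}) holds with $b=C_0z$, and with an extra factor $1-\epsilon$ on its right side. Taking $\theta=\min\{1,\epsilon/(4b)\}$ and using $e^{\epsilon/4}\leq1+\epsilon/2$, Markov's inequality yields
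\[
Q_{\id}\big(L_{\id}>n^{(1-\epsilon/2)n}\big)\leq\exp\{-(\epsilon^2/2-o(1))\theta n\log n\}\to0 .
\]

Apply Proposition \ref{prop:far} with $\eta=\epsilon/4$, and put $G_\pi=E_\pi\cap\{L_\pi\leq n^{(1-\epsilon/2)n}\}$ in (\ref{eq:trunc}). Then $\E\tilde L\to1$. The sets $S_0$ and $S_1$ contribute at most $1+o(1)$ to $\E\tilde L^2$. Since $|S_2|\leq n^{\eta n+1}$, the set $S_2$ contributes at most $n^{\eta n+1}n^{(1-\epsilon/2)n}/n!=o(1)$. Hence $\tilde L\to1$ in $L^2(P)$, and $TV(P,Q)\to0$.

\emph{Case (a) with $\log(1/p)\geq c\log n$.} By (\ref{eq:Mgamma}), $M=O(n)$. Let $\mathcal F$ be the family of nonempty $F$ such that, with $k=|F|$,
\begin{equation}\label{eq:goal}
\cp(F)\geq\frac1{k!}\Big(\frac{M\log n}p\Big)^k.
\end{equation}
There are at most $N^k/k!$ hypergraphs of size $k$, and $Ns^2=M/p$. So the sum in (\ref{eq:neg}) is at most $\sum_{k\geq1}(\log n)^{-k}=o(1)$. It remains to show that whp every nonempty $F\subset H$ satisfies (\ref{eq:goal}).

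We claim that there are an integer $k_0=k_0(n)$ and a constant $c_1>0$ such that whp both of the following hold.
\begin{itemize}
\item[(A)] Every $F\subset H$ with $|F|\leq k_0$ has $h(F)\geq|F|(\log(1/p)+c_1\log N)$.
\item[(B)] Every $F\subset H$ with $|F|=k_0$ has $h(F)\geq(1-\epsilon/2)n\log n$.
\end{itemize}
Note that $\log(1/p)=(a_n+o(1))\log N$. There are three possibilities.
\begin{enumerate}
\item If $d_*$ is bounded, take $k_0=\lfloor(1-\epsilon/2)d_*n/m\rfloor$. For $k\leq k_0$, the difference $\varphi_r(kt)-a_n$ is bounded below by a positive constant. So Lemma \ref{lem:bounded}(iii) gives (A). Whp $|H|<k_0$, so (B) is vacuous.
\item If $d_*\to\infty$ and $r$ is bounded, then $a_n\to0$. Choose a constant $K$ with $K\varphi_r(K)\geq(1-\epsilon/4)r$ for all $n$, and take $k_0=\lfloor Kn/m\rfloor$. Then $\varphi_r(kt)\geq\varphi_r(K)\geq e^{-K}$ for $k\leq k_0$, and $k_0\log N=(1+o(1))(K/r)n\log n$. Lemma \ref{lem:bounded}(iii) with small $\eta$ gives (A) and (B).
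\item If $r\to\infty$, take $k_0=\lfloor(1-\epsilon/4)n\log n/\log N\rfloor$, which tends to infinity. Since $a_n\leq1-\delta$, Lemma \ref{lem:large} with $\eta=\epsilon/8$ gives (A) and (B).
\end{enumerate}
This proves the claim, and in each case $k_0=o(n)$.

Assume (A), (B) and $|H|\leq(1+o(1))M$, and let $F\subset H$ have size $k\ge1$. If $k\leq k_0$, then (\ref{eq:cph}) and (A) give $\cp(F)\geq(N^{c_1}/p)^k/k!$. This implies (\ref{eq:goal}), because $N$ exceeds every power of $n$. If $k>k_0$, then (\ref{eq:cph}) and (B) give
\[
\log\cp(F)\geq(1-\epsilon/2)n\log n-k_0\log k=(1-\epsilon/2-o(1))n\log n.
\]
By (\ref{eq:Mgamma}), the logarithm of the right side of (\ref{eq:goal}) is at most
\[
M+k\log\log n+k\log(1/p)\leq(1-\epsilon+o(1))n\log n.
\]
So (\ref{eq:goal}) holds here too.

\emph{Case (b).} Let $\alpha'$ be given by Lemma \ref{lem:sparse}(ii). Let $\mathcal F$ consist of the nonempty $F$ whose connected components $F'$ all satisfy $v(F')\geq\alpha'|F'|$. The first term in (\ref{eq:neg}) is then $o(1)$. The second term is the sum of $s^{2|F|}$ over the isomorphism classes in $\mathcal F$. It is at most $\sum_{j\geq1}\Sigma^j$, where $\Sigma$ is the same sum over connected classes.

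Consider a connected hypergraph with $k$ hyperedges and $v\leq mk$ nodes. Its bipartite incidence graph has $k+v$ vertices and $mk$ edges. To specify its isomorphism class, first give a spanning tree of the incidence graph, rooted at a hyperedge. There are at most $4^{k+v}$ rooted plane trees of this size. The tree determines how many incidences each hyperedge still lacks. In total $(m-1)k-v+1$ incidences are missing, and each has at most $v$ choices.

For $\alpha'k\leq v\leq\min\{mk,n\}$, the number of classes is therefore at most $4^{(m+1)k}\,mk\,n^{(m-1-\alpha')k}$. Summing over $v$ and $k$, and using $s^2=\Theta(1/(n^{m-1}p))$, we get
\[
\Sigma\leq\sum_{k\geq1}\big(Cs^2n^{m-1-\alpha'}\big)^k\leq\sum_{k\geq1}\Big(\frac{C'}{n^{\alpha'}p}\Big)^k.
\]
Either $\alpha'>\alpha$, or $\alpha'=m-1$ and $Np/n\to\infty$. In both situations $n^{\alpha'}p\to\infty$. Thus $\Sigma\to0$, and (\ref{eq:neg}) finishes the proof.
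\end{proof}

\begin{Remark}\label{rem:coarse}
Some lower bound on $p$ is necessary in case (a). Let $m=n/2$ and $p=n^C/N$ for a constant $C>0$. Then the hypotheses are distinguishable if and only if $M\to\infty$, so there is no sharp threshold.

Indeed, $N=\Theta(2^n/\sqrt n)$. For fixed $k$, the multinomial coefficient $e^{h(F)}$ has $2^k$ cells and is $O(2^{kn}n^{-(2^k-1)/2})$. So every $F$ of size $k$ has
\[
\cp(F)p^k=O\big(n^{k(C+1/2)-(2^k-1)/2}\big),
\]
which is at most $n^{-2}$ if $k$ is a large constant. If $M\to\infty$, we may assume $M\leq\log n$ by monotonicity, and (\ref{eq:pos}) gives $TV(P,Q)\to1$. If $M$ is bounded along a subsequence, take $\mathcal F=\emptyset$ in (\ref{eq:second}). Then $\E\tilde L^2\leq1$ and $\E\tilde L\geq e^{-M}-o(1)$. By the Paley-Zygmund inequality, $1-TV(P,Q)\geq\E\min\{\tilde L,1\}$ stays bounded away from zero along that subsequence.
\end{Remark}

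\section{Additional Lemmas}

The first lemma bounds the number of fixed hyperedges of a permutation, uniformly in $m$.

\begin{Lemma}\label{lem:fixed}
Fix $\eta>0$. The following hold for large $n$, all $3\leq m\leq n/2$ and all $\sigma\in P_n$.
\begin{itemize}
\item[(i)] If $n_1\leq(1-\eta)n$, then $N_1\leq\binom{n_1}m+(n_2+1)Nn^{-2}\log^6n$.
\item[(ii)] If $j=n-n_1\leq n/50$, then $N-N_1\geq2.5Nj/n$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Let $t=m/n$. A fixed hyperedge is a union of cycles. Unless it consists of fixed nodes, it contains a $2$-cycle or a longer cycle. Hence $N_1\leq\binom{n_1}m+N(n_2t^2+nt^3)$. This proves (i) when $m\leq\log^2n$.

For larger $m$, include each node in a random set independently with probability $t$. This set has size $m$ with probability at least $1/(n+1)$. It is a union of cycles with probability
\[
\prod_{k\geq2}\big(t^k+(1-t)^k\big)^{n_k}\leq\big(t^2+(1-t)^2\big)^{(n-n_1)/2}\leq(1-t)^{\eta n/2}\leq e^{-\eta m/2}.
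\]
Thus $N_1\leq N(n+1)e^{-\eta m/2}\leq Nn^{-2}$.

(ii) We may assume $j>0$. For a uniform hyperedge $f$, let $X$ count the nodes $i\in f$ with $\sigma(i)\notin f$. Then
\[
\mu:=\E X=\frac{jm(n-m)}{n(n-1)}\geq\frac{2.9j}n.
\]
Two distinct nodes $i,i'$ can both be counted only if $i,i',\sigma(i),\sigma(i')$ are distinct. So
\[
\E X(X-1)\leq j^2\frac{m(m-1)(n-m)(n-m-1)}{n(n-1)(n-2)(n-3)}\leq2\mu^2 .
\]
By the Cauchy-Schwarz inequality, $1-N_1/N=\PP(X>0)\geq\mu/(1+2\mu)$. This bound increases with $\mu$, so it is at least $(2.9j/n)/1.116\geq2.5j/n$.
\end{proof}

The last lemma concerns fixed $m$ and constant $d$. Write $H_d$ for the random hypergraph with hyperedge probability $d/\binom{n-1}{m-1}$. It is standard that $H_d$ converges locally in probability to the Galton-Watson hypertree in which each node has $\Poi(d)$ child hyperedges. We also use two published results.
\begin{itemize}
\item If $d<1/(m-1)$, then whp every component of $H_d$ is a hypertree or unicyclic. In particular $v(F)\geq(m-1)|F|$ for all $F\subset H_d$. If $d>1/(m-1)$, then whp some component has at least $cn$ nodes \cite{SS,KL}.
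\item If a sequence of finite graphs converges in the local weak sense, then the matching number divided by the number of vertices converges to a constant determined by the limit \cite[Theorem 1]{BLS}.
\end{itemize}
Convergence of the maximum density for hypergraph configuration models was proved in \cite{DA}. The sprinkling argument below follows the one for graphs in \cite{DD}.

\begin{Lemma}\label{lem:sparse}
Fix $m\geq3$ and $\alpha\in(0,m-1]$.
\begin{itemize}
\item[(i)] The limit in (\ref{eq:y}) exists in probability, is deterministic, and is nondecreasing in $d$. Moreover $1/(m-1)\leq d_m(\alpha)<m/\alpha$ and $d_m(m-1)=1/(m-1)$.
\item[(ii)] If $d<d_m(\alpha)$, then whp $v(F)\geq\alpha'|F|$ for all $F\subset H_d$. Here $\alpha'$ is a constant in $(\alpha,m-1)$ if $\alpha<m-1$, and $\alpha'=m-1$ otherwise.
\end{itemize}
\end{Lemma}

\begin{proof}
We use the following sprinkling fact. For $d<d'$, obtain $H_{d'}$ from $H_d$ by adding absent hyperedges independently. Given $H_d$ with $O(n)$ hyperedges and a set of at least $\eta n$ nodes, whp at least $c_2n$ new hyperedges fall inside that set. The constant $c_2>0$ depends only on $m$, $\eta$ and $d'-d$.

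(i) Let $Y=\max_{F\subset H_d}(\alpha|F|-v(F))$. It is $|H_d|$-Lipschitz in $\alpha$, and $|H_d|=O(n)$ whp. So it suffices to prove convergence for rational $\alpha=i/j$. In the incidence graph of $H_d$, replace each hyperedge by $i$ copies and each node by $j$ copies. By the defect form of Hall's theorem, the resulting bipartite graph has matching number $i|H_d|-jY$. This graph converges locally in probability. Applying \cite[Theorem 1]{BLS} along almost surely convergent subsequences shows that $Y/n$ converges in probability to a constant. Monotonicity in $d$ follows by coupling.

For $d<1/(m-1)$ we have $Y=0$ whp, so $d_m(\alpha)\geq1/(m-1)$. Taking $F=H_d$ gives $y_m(d,\alpha)\geq\alpha d/m-1+e^{-d}$, so $d_m(\alpha)<m/\alpha$. If $1/(m-1)<d<d'$, the giant component $F$ of $H_d$ satisfies $(m-1)|F|\geq v(F)-1$. Sprinkling inside it gives $y_m(d',m-1)>0$. Hence $d_m(m-1)=1/(m-1)$, which also proves (ii) for $\alpha=m-1$.

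(ii) Let $\alpha<\alpha_1<m-1$. For small $\eta>0$ and $v\leq\eta n$, the probability that some $v$ nodes span at least $k=\lceil v/\alpha_1\rceil$ hyperedges is at most
\[
\Big(\frac{en}v\Big)^v\Big(\frac{e\,dn\,(v/n)^m}{mk}\Big)^k\leq\Big[C\Big(\frac vn\Big)^{(m-1)/\alpha_1-1}\Big]^v .
\]
If $\eta$ is small enough, the bracket is at most $1/2$, and the sum over $1\leq v\leq\eta n$ tends to zero by dominated convergence. So whp every $F\subset H_d$ with $v(F)<\alpha_1|F|$ has $v(F)>\eta n$.

Fix $d'\in(d,d_m(\alpha))$, and let $c_2$ be the corresponding sprinkling constant. Choose $\alpha'\in(\alpha,\alpha_1)$ with $1-\alpha/\alpha'\leq\alpha c_2/2$. On the event above, any $F\subset H_d$ with $v(F)<\alpha'|F|$ has $v(F)>\eta n$ and $\alpha|F|-v(F)\geq-\alpha c_2n/2$. Given such an $F$, sprinkling whp produces $F'\subset H_{d'}$ with $\alpha|F'|-v(F')\geq\alpha c_2n/2$. Since $y_m(d',\alpha)=0$, the probability that such an $F$ exists tends to zero.
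\end{proof}

\end{document}
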